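\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\hk}{{\widehat k}}
\newcommand{\hs}{\widehat s}
\newcommand{\df}{\mathrm{df}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dif}{\mathrm{d}}

\begin{document}

\begin{center}
{\bf\large On the risk of the SURE criterion in high-dimensional probabilistic principal component analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The number of principal components is often chosen by minimizing Stein's unbiased risk estimate (SURE). The criterion is unbiased for each fixed rank, but it has infinite variance and needs an estimate of the noise variance. We ask whether its minimizer has small risk, and how much the variance estimate matters. When the dimension and the sample size are comparable, we prove a finite-sample oracle inequality with leading constant one. All ranks compete, the signal may have full rank, and no eigenvalue gap is assumed. With known variance, the excess risk is at most of the order of the square root of the oracle risk, times a logarithmic factor that is bounded when the number of components is bounded. In that case the order is exact. A relative error $\varepsilon$ in the variance costs a factor $1+O(\varepsilon)$. As an application, we show that when $p/n\to c$, SURE retains a component whose signal-to-noise ratio is above $(c+\sqrt{c^2+12c})/2$ and drops one below it, whichever consistent variance estimate is used. The bias-corrected criterion of Passemier, Li and Yao has a strictly higher threshold.
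\end{abstract}

\section{Introduction}

A common use of principal component analysis is to remove noise from high-dimensional observations by keeping only a few principal components (PCs). In the probabilistic principal component analysis (PPCA) model, the $p$-dimensional observations are
\begin{equation}\label{model}
\mathbf x_i=\boldsymbol\Lambda\mathbf f_i+\mathbf e_i+\boldsymbol\mu,\qquad i=1,\dots,n,
\end{equation}
with independent $\mathbf f_i\sim\mathcal N(0,\mathbf I_m)$ and $\mathbf e_i\sim\mathcal N(0,\sigma^2\mathbf I_p)$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the sample covariance matrix $\mathbf S_n$. When $k$ components are fitted, the maximum likelihood estimator (m.l.e.) of the noise variance is
\[
\widehat\sigma_k^2=\frac1{p-k}\sum_{i>k}\lambda_i ,
\]
and the signal is reconstructed by multiplying the $j$th sample PC, $j\le k$, by $1-\widehat\sigma_k^2/\lambda_j$. \citet{US} choose $k$ by minimizing Stein's unbiased risk estimate (SURE) of this reconstruction.

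\citet[Section 3]{PLY} report that SURE often misses the true value $m$. They attribute this to the variance estimate that it uses, and propose a version SURE$^*$ built on their bias-corrected estimator. However, SURE is designed to make the risk small, which is a different aim from finding $m$. This suggests a question. Does the rank selected by SURE attain the smallest risk, and how accurate must the variance estimate be for this to happen?

Unbiasedness does not answer the question. It is well understood for spectral and reduced-rank estimators \citep{CST,MCWZ,Hansen}, but it is lost after minimization; \citet{TR} call the resulting bias the excess optimism. Oracle inequalities for SURE are known for ordered linear smoothers \citep{Kneip} and for Lipschitz estimators \citep{BZ}. The rank-$k$ reconstruction is neither linear nor continuous. Its SURE contains the reciprocal of the gap $\lambda_k-\lambda_{k+1}$, and this reciprocal has infinite variance because the density of the gap vanishes only linearly at zero. For other selection rules, there are finite-sample risk bounds up to a constant factor \citep{BSW}, and exact optimality results for a fixed number of components \citep{GD,DGR}. For SURE itself, \citet{YWY} recently observed in simulations that the selected rank has a loss close to that of the best rank. We know of no theorem to this effect.

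The main aim of this paper is to prove one. Theorem~\ref{T1} is an oracle inequality with leading constant one, for the PPCA reconstruction and for the plain truncated singular value decomposition. It allows any number of components, and it makes the cost of estimating $\sigma^2$ explicit. Theorem~\ref{T2} shows that its remainder has the right order when the number of components is bounded. The proof uses the fact that small gaps can only push SURE upwards, whereas a minimizer is misled by downward errors. We bound the downward errors by an exponential inequality, obtained by sliding the $k$ largest singular values through the others.

Two applications concern the number of PCs. We find the threshold above which SURE retains a component. It does not depend on the variance estimate, and one of the simulation designs of \citet{PLY} lies exactly on it. We then show that the substitution defining SURE$^*$ raises this threshold.

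Section 2 presents the main results, and Sections 3 and 4 the two applications. The proofs are in Section 5, and Section 6 concludes.

\section{Main results}

Put $N=n-1$, $c_n=p/N$, $r=\min(p,N)$ and $q=\max(p,N)$. Multiply the data matrix $(\mathbf x_1,\dots,\mathbf x_n)$ by an $n\times N$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)'$. This gives a $p\times N$ matrix
\begin{equation}\label{Y}
\Y=\M+\sigma\Z,\qquad \mathbf S_n=\Y\Y'/N,
\end{equation}
where $\Z$ has independent $\mathcal N(0,1)$ entries and is independent of the centred signal $\M$. In this section $\M$ is deterministic, with singular values $\beta_1\ge\beta_2\ge\cdots$ (zero beyond its rank). The results therefore apply to \eqref{model} conditionally on the $\mathbf f_i$, whatever their distribution.

Write $\Y=\sum_{j\le r}d_ju_jv_j'$ with $d_1>\dots>d_r>0$, set $d_j=0$ for $j>r$, and let $\ell_j=d_j^2=N\lambda_j$. For $0\le k\le r$ define
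\[
\hM_k=\sum_{j\le k}\Big(d_j-\frac{w_k}{d_j}\Big)u_jv_j',\qquad w_k=\theta N\widehat\sigma_k^2,
\]
with $\widehat\sigma_p^2=0$. The choice $\theta=1$ gives the PPCA reconstruction and $\theta=0$ the truncated singular value decomposition. Note that $w_k$ is nonincreasing in $k$ and $w_k\le\ell_{k+1}$. With $\|\cdot\|$ the Frobenius norm, the loss and the oracle risk are
\[
L_k=\|\hM_k-\M\|^2,\qquad \rho=\min_{0\le k\le r}\E L_k .
\]
For a value $s$ of the noise variance, the SURE criterion is
\begin{align}
R_k(s)&=\|\Y-\hM_k\|^2+2s\,\df_k
=N(p-k)\widehat\sigma_k^2+\sum_{j\le k}\frac{w_k^2}{\ell_j}+2s\,\df_k,\label{sure}\\
\df_k&=k(k+1)+(N-p-1)\sum_{j\le k}\Big(1-\frac{w_k}{\ell_j}\Big)
+2\sum_{j\le k<i\le p}\frac{\ell_j-w_k}{\ell_j-\ell_i}.\nonumber
\end{align}
It satisfies $\E R_k(\sigma^2)=\E L_k+pN\sigma^2$. Given an estimate $\hs>0$ of $\sigma^2$, which may depend on the data in any way, let $\hk$ be the smallest minimizer of $R_k(\hs)$ over all $0\le k\le r$.

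\begin{theorem}\label{T1}
Let $\theta\in\{0,1\}$ and $1/c_0\le c_n\le c_0$. If $\theta=1$, assume also that $\beta_{\lceil p/2\rceil}\le c_0\sigma\sqrt N$. There are constants $C$ and $\varepsilon_0>0$, depending only on $c_0$, such that for all $0\le\varepsilon\le\varepsilon_0$,
\[
\E\Big[L_\hk\,\mathbf 1_{\{|\hs/\sigma^2-1|\le\varepsilon\}}\Big]
\le(1+C\varepsilon)\rho+C\sigma\sqrt\rho\,\log^{3/2}\Big(2+\frac{\rho}{N\sigma^2}\Big)+C\sigma^2 .
\]
\end{theorem}

For $\theta=0$ there is no condition on the signal. For $\theta=1$ the condition holds for all loadings when $m<p/2$, and it also allows signals of full rank. The right-hand side is $(1+o(1))\rho$, uniformly in the signal, when $\varepsilon\to0$ and $\rho/\sigma^2\to\infty$.

If $\M$ has rank $m$, then $\|\Y-\hM_m\|_\op=d_{m+1}\le\sigma\|\Z\|_\op$ and $\hM_m-\M$ has rank at most $2m$. Hence
\begin{equation}\label{rhom}
\rho\le 8m\sigma^2\,\E\|\Z\|_\op^2\le CmN\sigma^2 .
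\end{equation}
For $m\ge1$, the bound on the excess risk per observation is then of order at most $\sigma^2\{\varepsilon m+\sqrt{m/n}\,\log^{3/2}(m+1)\}$. For fixed $m$, an accuracy $\varepsilon$ of order $n^{-1/2}$ is thus as good as a known variance. For comparison, under the assumptions of \citet{PLY}, the m.l.e.\ $\widehat\sigma_m^2$ has error $O_P(1/n)$ both before and after bias correction.

The term $\sigma\sqrt\rho$ cannot be removed, even with one component and a known variance.

\begin{theorem}\label{T2}
Let $\theta\in\{0,1\}$, $\hs=\sigma^2$, and $N\to\infty$ with $p/N=c$ fixed. There are signals $\M$ of rank one for which $\rho$ is of exact order $N\sigma^2$ and
\[
\liminf\ \frac{\E L_\hk-\rho}{\sigma\sqrt\rho}>0 .
\]
\end{theorem}

\section{Application to the determination of the number of PCs}

Consider the model \eqref{model} with $m$ fixed and $c_n\to c>0$. Let $\alpha_1\ge\dots\ge\alpha_m>0$ be the non-null eigenvalues of $\boldsymbol\Lambda\boldsymbol\Lambda'$, also fixed, and set $\alpha_j=0$ for $j>m$. Let $\omega_\theta(c)$ be the positive root of $x^2-(c+1-\theta)x-3c=0$, that is,
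\[
\omega_1(c)=\frac{c+\sqrt{c^2+12c}}2,\qquad
\omega_0(c)=\frac{1+c+\sqrt{c^2+14c+1}}2 .
\]

\begin{theorem}\label{T3}
Let $m_-=\#\{j:\alpha_j>\sigma^2\omega_\theta(c)\}$ and $m_+=\#\{j:\alpha_j\ge\sigma^2\omega_\theta(c)\}$. If $\hs\to\sigma^2$ in probability, then
\[
\P(m_-\le\hk\le m_+)\to1 .
\]
If in addition $m_+=m_-+1$, $c<1$, $c_n-c=o(n^{-1/2})$ and $\hs-\sigma^2=o_P(n^{-1/2})$, then each of the two values has limiting probability $1/2$.
\end{theorem}

The value $\omega_0(c)$ is the squared signal strength that corresponds to the optimal hard threshold of \citet{GD}. Both thresholds exceed the detection limit $\sqrt c$. A component with $\sqrt c<\alpha_j/\sigma^2<\omega_\theta(c)$ produces a visible outlier in the spectrum, yet SURE drops it, even when $\sigma^2$ is known.

In the design of \citet[Table 4]{PLY}, the weakest component has $\alpha_m/\sigma^2=3/2$, and $\omega_1(1/2)=3/2$ exactly. Table~\ref{tab} compares Theorem~\ref{T3} with the frequencies that they report for SURE with $p=64$ and $m=5$. These frequencies are in line with a transition at $c=1/2$.

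\begin{table}[ht]
\centering\small
\caption{Thresholds for $\alpha_j/\sigma^2$, and correct selection when $\alpha_m/\sigma^2=3/2$.}\label{tab}
\begin{tabular}{|l|ccc|}
\hline
 & $c=2/3$ & $c=1/2$ & $c=2/5$\\ \hline
Detection limit $\sqrt c$ & 0.82 & 0.71 & 0.63\\
Threshold $\omega_1(c)$ of SURE & 1.79 & 1.50 & 1.31\\
Threshold $\omega_*(c)$ of SURE$^*$ (Section 4) & 2.61 & 2.17 & 1.89\\ \hline
Limit of $\P(\hk=m)$ for SURE & 0 & 1/2 & 1\\
Frequency reported for SURE & 0.408 & 0.621 & 0.807\\ \hline
\end{tabular}
\end{table}

\section{Application to the SURE$^*$ criterion}

Take $\theta=1$. A variance appears in \eqref{sure} in two roles: $\widehat\sigma_k^2$ defines the reconstruction and its residual, and $s$ multiplies the penalty. Formula (10) of \citet{PLY} is $R_k/N$ with one estimate in both roles, up to factors $1+O(1/n)$ in the penalty that do not affect the proof below. Their criterion SURE$^*$, denoted by $R_k^*$, replaces both $\widehat\sigma_k^2$ and $s$ by
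\begin{equation}\label{star}
\widehat\sigma_{*,k}^2=\widehat\sigma_k^2\Big\{1+\frac{c_n}{p-k}\sum_{j\le k}\Big(1+\frac{\widehat\sigma_k^2}{\widehat\alpha_j}\Big)\Big\}.
\end{equation}
We assume that $\widehat\alpha_j\to\max(\alpha_j,\sigma^2\sqrt c)$ in probability. This holds for the usual estimator, which inverts the limit of a spiked eigenvalue, when eigenvalues below the edge of the noise spectrum are moved to the edge.

\begin{theorem}\label{T4}
The equation
\[
(x^2+cx+c)(x^2-cx-3c)=c(1+x)^2(x+c)
\]
has a unique root $\omega_*(c)$ in $(\omega_1(c),\infty)$. In the setting of Section 3, assume that no $\alpha_j$ equals $\sigma^2\omega_*(c)$, and fix $k_0\ge m$. With probability tending to one, the minimizer of $R_k^*$ over $0\le k\le k_0$ is $\#\{j:\alpha_j>\sigma^2\omega_*(c)\}$.
\end{theorem}

The correction in \eqref{star} has order $1/p$, but it is multiplied by $p-k$ in \eqref{sure}, and so it acts as an extra penalty on each component. In the limit SURE$^*$ finds no component that SURE misses. This ordering is the opposite of the one reported for $p=64$ in Table 4 of \citet{PLY}. We have not repeated that experiment, and our results do not account for its SURE$^*$ entries.

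\section{Proofs}

By scaling we take $\sigma=1$. The letter $C$ denotes positive constants that depend only on $c_0$ and on parameters already fixed.

\subsection{Useful results from random matrix theory}

Let $F_c$ be the Mar\v cenko--Pastur law of index $c$ and mean one, and let $\lambda_+=(1+\sqrt c)^2$ be its upper edge; in finite-sample statements $c=c_n$. Put $e_N=\sqrt N+\sqrt p$. Let $F^\Y$ and $F^\Z$ be the empirical spectral distributions of $\Y\Y'/N$ and $\Z\Z'/N$, and let $\mathcal L$ be the L\'evy distance. We use the following facts.

\begin{enumerate}
\item[(F1)] For each $\delta>0$, the event
\[
\mathcal G=\{\|\Z\|_\op\le e_N+\delta\sqrt N,\ \ \mathcal L(F^\Z,F_{c_n})\le\delta\}
\]
has probability at least $1-Ce^{-N/C}$. This combines the Gaussian norm bound \citep{DS} with the Mar\v cenko--Pastur theorem, the rank inequality \citep{BS10} and the bounded differences inequality.
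\item[(F2)] Let $\psi(x)=(1+x)(1+c/x)$. For $x\ge\sqrt c$ and $\lambda=\psi(x)$, the Mar\v cenko--Pastur equation gives $\int\lambda(\lambda-y)^{-1}\dif F_c(y)=1+1/x$.
\item[(F3)] If $c_n\to c$ and $f$ is analytic near $[0,\lambda_+]$, then $p\int f\,\dif(F^\Z-F_{c_n})=O_P(1)$ \citep{BS04}.
\item[(F4)] In the setting of Section 3, $\lambda_j\to\psi(\bar\alpha_j)$ in probability for each fixed $j$, where $\bar\alpha_j=\max(\alpha_j,\sqrt c)$ \citep{BaikS}. If $\alpha_j>\sqrt c$ is simple, $c<1$ and $c_n-c=o(n^{-1/2})$, then $\sqrt N(\lambda_j-\psi(\alpha_j))$ has a centred nondegenerate Gaussian limit \citep{Paul}.
\item[(F5)] If $p/N=c$ and $\M$ has rank one with $\beta_1=\sqrt{Nx}$, $x>\sqrt c$, then $d_1-\sqrt{N\psi(x)}$ has a centred nondegenerate Gaussian limit \citep{BGN}.
\end{enumerate}

In the coordinates of the singular value decomposition, Lebesgue measure is proportional to the product of the invariant measure of the singular vectors and $J(d)\,\dif d$, where
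\[
J(d)=\prod_{j\le r}|d_j|^{q-r}\prod_{j<i\le r}|d_j^2-d_i^2| .
\]
Put
\[
\zeta_j=u_j'\Z v_j,\qquad H_j=\partial_j\log J(d),\qquad E_l=\sum_{j\le l}(\zeta_j-H_j),\qquad E_0=0,
\]
where $\partial_j=\partial/\partial d_j$. For a given $k$ let $f_j=d_j-w_k/d_j$, $j\le k$. Expanding $H_j$ shows that $\df_k=\sum_{j\le k}(\partial_jf_j+f_jH_j)$, that $\df_k\ge0$ and that $\df_r=pN$. Consequently
\begin{equation}\label{X}
\begin{split}
L_k&=R_k(1)+2X_k-\|\Z\|^2-2\langle\Z,\M\rangle,\\
X_k&=\langle\Z,\hM_k\rangle-\df_k=\sum_{j\le k}\{f_j(\zeta_j-H_j)-\partial_jf_j\}.
\end{split}
\end{equation}
The density $J(d)e^{-\|\Y-\M\|^2/2}$ has logarithmic derivative $H_j-\zeta_j$ in $d_j$. It vanishes when two singular values meet, and for $k=r$ we have $f_r=0$ at $d_r=0$. Integration by parts therefore gives $\E X_k=0$, which is the unbiasedness of SURE.

Finally, subtraction in \eqref{sure} gives, for $a<b$,
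\begin{align}
R_b(s)-R_a(s)={}&\sum_{a<j\le b}\Delta_j-4s\sum_{j\le a<i\le b}\frac{\ell_j-w_a}{\ell_j-\ell_i}\label{diff}\\
&+(w_a-w_b)\sum_{j\le a}\Big\{\frac{2s(N-p-1)-w_a-w_b}{\ell_j}+\sum_{b<i\le p}\frac{4s}{\ell_j-\ell_i}\Big\},\nonumber
\end{align}
where $0\le w_a-w_b\le(p-a)^{-1}\sum_{a<j\le b}\ell_j$ and
\[
\Delta_j=\Big(1-\frac{w_b}{\ell_j}\Big)\Big\{2s(N-p-1)-\ell_j-w_b+4s\sum_{b<i\le p}\frac{\ell_j}{\ell_j-\ell_i}\Big\}+2s(a+b+1).
\]
In $\Delta_j/N$, put $s=1$, $w_b=\theta N$ and $\lambda_j=\psi(x)$, replace the sum by $p$ times the integral in (F2), and drop the terms of order $b/N$. The result is
\begin{equation}\label{Gamma}
\Gamma(x)=\Big(1-\frac\theta{\psi(x)}\Big)\Big(c+1-\theta+\frac{3c}x-x\Big),\qquad x\ge\sqrt c .
\end{equation}
This function is positive on $[\sqrt c,\omega_\theta(c))$ and negative on $(\omega_\theta(c),\infty)$, and its zero is simple.

\subsection{Proof of Theorem 1}

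We use three lemmas, proved in Section 5.6. The first is deterministic and locates the minimizers.

\begin{lemma}\label{L1}
Let $s\in[1/2,2]$ and let $k$ minimize $R_k(s)$.

(i) Suppose that $\theta=0$ or $\ell_{\lceil p/2\rceil}\le C_1N$. Then $d_{k+1}\le B\sqrt N$, where $B$ depends only on $c_0$ and $C_1$.

(ii) There is $\eta\in(0,1/2)$, depending only on $c_0$, with the following property. If $|s-1|\le\eta$, $\mathcal L(F^\Y,F_{c_n})\le\eta$ and $1\le k\le\eta N$, then $\lambda_k>\lambda_++\eta$.
\end{lemma}

In the next two lemmas, $\delta>0$ is fixed, $K=\#\{j:\beta_j>\delta\sqrt N\}$, and $N$ is larger than a constant.

\begin{lemma}\label{L2}
(i) $W=\max_{0\le l\le r}E_l$ satisfies $\E(W-C\sqrt N\log^{3/2}N)_+\le C/N$.

(ii) $W_0=\max\{E_l:\ l=0\text{ or }d_l\ge e_N+4\delta\sqrt N\}$ satisfies
\[
\E[W_0\mathbf 1_{\mathcal G}]\le C\sqrt K\log^{3/2}(K+1).
\]
\end{lemma}

\begin{lemma}\label{L3}
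$NK\le C\rho$.
\end{lemma}

Take $\varepsilon_0\le\eta$. Replacing $\hs$ by $1$ on the event $|\hs-1|>\varepsilon$, we may assume that $|\hs-1|\le\varepsilon$ always. Let $\mathcal R$ be the supremum of $\E L_\hk$ over all such $\hs$. Since $R_\hk(\hs)\le R_r(\hs)\le4pN$,
\begin{equation}\label{crude}
\|\Y-\hM_\hk\|^2\le4pN,\qquad R_\hk(1)\le8pN .
\end{equation}
In particular $\mathcal R\le10pN$, so we may assume that $N$ is large.

\medskip\noindent{\bf Choice of $\delta$.}
We fix $\delta$ so small that $(e_N+4\delta\sqrt N)^2\le N(\lambda_++\eta)$ and that, on $\mathcal G$ and if $K\le\delta N$,
\begin{equation}\label{macro}
\mathcal L(F^\Y,F_{c_n})\le\eta,\qquad L_k\ge N^2/C\quad\text{for all }k>\eta N .
\end{equation}
To see that this is possible, note that $\M$ is the sum of a matrix of rank $K$ and a matrix of operator norm at most $\delta\sqrt N$. By Weyl's inequalities, as $\delta\to0$ we have uniformly $\mathcal L(F^\Y,F_{c_n})\to0$ and $\lambda_{K+1}\le\lambda_++o(1)$, and hence $w_k\le w_K\le(1+o(1))N$ for $k\ge K$. There are therefore $\gamma_1\in(0,\eta)$ and $\gamma_2>0$, independent of small $\delta$, such that $\lambda_j\ge(1+\lambda_+)/2$ and $f_j\ge\gamma_2\sqrt N$ whenever $j\le\gamma_1N$ and $k>\eta N$. The $f_j$ are the ordered singular values of $\hM_k$, so Mirsky's inequality gives
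\[
L_k\ge\sum_{K<j\le\gamma_1N}(f_j-\beta_j)^2\ge N^2/C .
\]

On $\mathcal G$ we have $d_{\lceil p/2\rceil}\le\beta_{\lceil p/2\rceil}+C\sqrt N$. Hence Lemma~\ref{L1}(i) applies there, for every $K$, with a constant $B$.

\medskip\noindent{\bf Reduction to the sums $E_l$.}
Let $g_j=(d_j-B\sqrt N)_+$ and $\hM^\circ=\sum_jg_ju_jv_j'$, and let
\[
X^\circ=\sum_{j\le r}\{g_j(\zeta_j-H_j)-\partial_jg_j\}=\langle\Z,\hM^\circ\rangle-\operatorname{div}\hM^\circ .
\]
Soft thresholding of singular values is $1$-Lipschitz, so $\E X^\circ=0$ and $\operatorname{div}\hM^\circ\le pN$. Let $\tilde k$ be the smallest minimizer of $R_k(1)$. Then $\E R_{\tilde k}(1)\le\rho+pN$, and \eqref{X} gives
\begin{equation}\label{basic}
\E L_\hk\le\rho+\E\mathcal E,\qquad \mathcal E=R_\hk(1)-R_{\tilde k}(1)+2(X_\hk-X^\circ).
\end{equation}
By \eqref{crude} and $\|\Y-\hM^\circ\|\le CN$, we have $\mathcal E\le CN(N+\|\Z\|)$. The complement of $\mathcal G$ thus contributes at most $C$ to $\E\mathcal E$.

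On $\mathcal G$, both $d_{\hk+1}$ and $d_{\tilde k+1}$ are at most $B\sqrt N$. The inequality $R_\hk(\hs)\le R_{\tilde k}(\hs)$ implies
\[
R_\hk(1)-R_{\tilde k}(1)\le(1-1/\hs)\big(\|\Y-\hM_\hk\|^2-\|\Y-\hM_{\tilde k}\|^2\big).
\]
The two residuals have the same coefficient on $u_jv_j'$ for $j>\max(\hk,\tilde k)$, and all their coefficients lie in $[0,B\sqrt N]$. The right-hand side is therefore at most $2\varepsilon B^2N(\hk+\tilde k)$.

Next, $g_j=0$ for $j>\hk$. For $j\le\hk$ we have $\partial_jf_j\ge1\ge\partial_jg_j$, and the numbers $f_j-g_j=\min(d_j,B\sqrt N)-w_\hk/d_j$ are nonincreasing in $j$ and lie in $[0,B\sqrt N]$. Summation by parts gives $X_\hk-X^\circ\le B\sqrt N\max_{0\le l\le\hk}E_l$. Thus, on $\mathcal G$,
\begin{equation}\label{onG}
\mathcal E\le C\varepsilon N(\hk+\tilde k)+C\sqrt N\max_{0\le l\le\hk}E_l .
\end{equation}

\medskip\noindent{\bf Conclusion.}
Suppose first that $K\le\delta N$, and let $\mathcal B=\mathcal G\cap\{\hk>\eta N\}$. By \eqref{macro}, $\P(\mathcal B)\le C\mathcal R/N^2$. On $\mathcal G\setminus\mathcal B$, Lemma~\ref{L1}(ii) shows that $\hk=0$ or $d_\hk\ge e_N+4\delta\sqrt N$. As $d_{K+1}\le e_N+2\delta\sqrt N$, it follows that $\hk\le K$ and that the maximum in \eqref{onG} is at most $W_0$. On $\mathcal B$ we bound $\hk$ by $N$ and the maximum by $W$. The same argument bounds $\tilde k$. By \eqref{basic}, \eqref{onG} and Lemma~\ref{L2},
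\begin{equation}\label{self}
\mathcal R\le\rho+C\varepsilon(NK+\mathcal R)+C\sqrt{NK}\log^{3/2}(K+1)+C\frac{\log^{3/2}N}{N}\mathcal R+C .
\end{equation}
If $K>\delta N$, then \eqref{self} follows directly from \eqref{basic}, \eqref{onG} and Lemma~\ref{L2}(i).

For small $\varepsilon_0$ and large $N$, \eqref{self} and Lemma~\ref{L3} give $\mathcal R\le C(\rho+1)$. We substitute this bound and $NK\le C\rho$ in the right-hand side of \eqref{self}. It remains to check that
\[
\rho N^{-1}\log^{3/2}N\le C\sqrt\rho\,\log^{3/2}(2+\rho/N).
\]
This is clear if $\rho\le N^{3/2}$. Otherwise $\log N\le2\log(\rho/N)$, and $\rho\le\E L_r=pN$. This proves the theorem. \qed

\medskip
The bound on $\P(\mathcal B)$ and \eqref{rhom} have a consequence that we use below. If the rank of $\M$ is at most a fixed $m$, then $K\le m$ and, uniformly in $\M$,
\begin{equation}\label{over}
\P(\hk>m,\ |\hs-1|\le\varepsilon_0)=O(1/N).
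\end{equation}

\subsection{Proof of Theorem 2}

Write $\omega=\omega_\theta(c)$, $\lambda_*=\psi(\omega)$ and $\kappa_0=-\Gamma'(\omega)/\psi'(\omega)>0$. Let $\M$ have the single nonzero entry $M_{11}=\sqrt{N\omega}-t$, where $t>0$ is a constant chosen below. By Lemma~\ref{L3} with $\delta<\sqrt\omega$ and by \eqref{rhom}, $\rho$ has exact order $N$.

The variable $d_1/\sqrt N$ is a convex function of $y=M_{11}/\sqrt N$. By (F5) it converges in probability to $\psi(y^2)^{1/2}$ for $y$ near $\sqrt\omega$, and by convexity its one-sided derivatives converge locally uniformly. So the shift by $t$ changes $d_1$ by $-\kappa_1t+o_P(1)$, with $\kappa_1>0$.

Let $D=R_1(1)-R_0(1)$, which is $\Delta_1$ in \eqref{diff} with $a=0$ and $b=1$. By interlacing and (F3), $\sum_{i>1}\lambda_i$ and $\sum_{i>1}(\lambda_*-\lambda_i)^{-1}$ differ by $O_P(1)$ from $p$ times the corresponding integrals under $F_c$. A Taylor expansion in $\ell_1$ around $N\lambda_*$ then gives
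\begin{equation}\label{lin}
D=-\kappa_0(\ell_1-N\lambda_*)+o_P(\sqrt N),\qquad \partial D/\partial\ell_1=-\kappa_0+o_P(1).
\end{equation}
By (F5), $D/\sqrt N$ converges in distribution to $G\sim\mathcal N(\kappa_2t,v)$, where $\kappa_2,v>0$ do not depend on $t$.

Let $\varphi=\varphi(\lambda_1,\lambda_2)\in[0,1]$ be a fixed smooth cutoff, equal to one near $(\lambda_*,\lambda_+)$ and supported in a small neighbourhood of this point. By Gaussian concentration of $d_1$ and $d_2$, $\P(\varphi\ne1)$ is exponentially small. Put $D'=L_1-L_0=D+2X_1$. For a smooth function $\chi$ that is bounded together with its derivative, integration by parts in $d_1$ gives
\begin{equation}\label{ibp}
\E\Big[\varphi D'\chi\Big(\frac D{\sqrt N}\Big)\Big]
=\E\Big[\varphi D\chi\Big(\frac D{\sqrt N}\Big)\Big]
+\frac4{\sqrt N}\E\Big[\varphi\,(\ell_1-w_1)\frac{\partial D}{\partial\ell_1}\chi'\Big(\frac D{\sqrt N}\Big)\Big]+O(1).
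\end{equation}
On the support of $\varphi$ the gap $d_1-d_2$ has order $\sqrt N$. There $D$ and $D'$ are $O(N)$, $\partial D/\partial\ell_1=O(1)$, $\partial_iD=O(N^{-1/2})$ for $i>1$, and the differential of $\Y\mapsto\hM_1$ is bounded. Thus $\varphi D$ and $\varphi D'$ are $C\sqrt N$-Lipschitz functions of $\Y$, and their variances are $O(N)$ by the Poincar\'e inequality. Their means are $O(\sqrt N)$, by the tightness of $D/\sqrt N$ and by \eqref{ibp} with $\chi=1$. So both are $O(\sqrt N)$ in $L^2$.

After division by $\sqrt N$, \eqref{ibp} therefore converges to $\E[G\chi(G)]-\gamma\E\chi'(G)$, where $\gamma=4(\lambda_*-\theta)\kappa_0>0$. The $L^2$ bound allows us to let $\chi$ tend to the indicator of $(-\infty,0)$. If $h$ is the density of $G$, we obtain
\[
\frac{\E[\varphi D'\mathbf 1_{\{D<0\}}]}{\sqrt N}\longrightarrow\gamma h(0)-\int_0^\infty xh(-x)\,\dif x
\ \ge\ h(0)\Big(\gamma-\frac{v^2}{\kappa_2^2t^2}\Big),
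\]
because $h(-x)\le h(0)e^{-\kappa_2tx/v}$. Fix $t$ so large that the limit is positive.

By \eqref{over}, $L_\hk-L_0=\varphi D'\mathbf 1_{\{D<0\}}$ outside an event of probability $O(1/N)$. On that event the left-hand side is at least $-L_0\ge-CN$, and the right-hand side is at most $CN$. Hence $\E L_\hk-\rho\ge\E L_\hk-L_0\ge\sqrt N/C$ for large $N$. \qed

\subsection{Proof of Theorem 3}

Applying \eqref{over} conditionally on $\M$ gives $\P(\hk\le m)\to1$. For fixed $k$, use \eqref{diff} with $a=0$ and $b=k$. We have $F^\Y\to F_c$, $w_k/N\to\theta$ and $\lambda_j\to\psi(\bar\alpha_j)$ in probability. All the terms $\ell_j/(\ell_j-\ell_i)$ are positive, so Fatou's lemma and (F2) give
\begin{equation}\label{fatou}
\frac{R_k(\hs)-R_0(\hs)}N\ge\sum_{j\le k}\Gamma(\bar\alpha_j)+o_P(1).
\end{equation}
Equality holds if $k=0$ or $\bar\alpha_k>\bar\alpha_{k+1}$, since the denominators $\lambda_j-\lambda_i$ are then bounded away from zero. In particular it holds for $k=m_-$. The sum in \eqref{fatou} is minimal exactly for $m_-\le k\le m_+$, which proves the first assertion.

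For the second, use \eqref{diff} with $a=m_-$ and $b=m_+$. The spike $\alpha_b$ is simple, so the last two terms are $O_P(1)$. The expansion that gave \eqref{lin}, with the assumptions on $c_n$ and $\hs$, yields
\[
R_b(\hs)-R_a(\hs)=-\kappa_0N\{\lambda_b-\psi(\alpha_b)\}+o_P(\sqrt N).
\]
By (F4) this is negative with limiting probability $1/2$. \qed

\subsection{Proof of Theorem 4}

For fixed $k$ we have $\widehat\sigma_{*,k}^2\to1$ in probability, and by \eqref{star},
\[
(p-k)\widehat\sigma_{*,k}^2=\sum_{i>k}\lambda_i+c\sum_{j\le k}(1+1/\bar\alpha_j)+o_P(1).
\]
The other terms of $R_k^*$ are treated as in the previous proof. Thus \eqref{fatou} and its equality case hold for $R_k^*$, with $\Gamma$ replaced by $\Gamma_*(x)=\Gamma(x)+c(1+1/x)$. The function $\Gamma_*$ is positive on $[\sqrt c,\omega_1(c)]$. Beyond $\omega_1(c)$, the first factor in \eqref{Gamma} is positive and increasing, and the second is negative and decreasing, so $\Gamma_*$ decreases strictly to $-\infty$. It therefore has a unique zero $\omega_*(c)>\omega_1(c)$. Since $1-1/\psi(x)=(x^2+cx+c)/\{(1+x)(x+c)\}$, the equation $\Gamma_*(x)=0$ is the stated one. We conclude as in Theorem~\ref{T3}. \qed

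\subsection{Complementary proofs}

The proof of Lemma~\ref{L1} needs a place to cut the spectrum at which the two sides interact weakly.

\begin{lemma}\label{L4}
Let $x_1,\dots,x_g$ be real numbers, $t_0\ge\min_ix_i$, $T>0$ and $\nu(t)=\#\{i:x_i\le t\}$. There is $t\in[t_0,t_0+T]$ such that
\[
\sum_{i,j:\ x_i\le t<x_j}\frac1{x_j-x_i}\le\frac{30\,g\,\nu(t)}T .
\]
\end{lemma}

\begin{proof}
Put $h_l=3^{-l}T$ and $\nu_l=\nu(t_0+h_l)\ge1$. Let $l\ge0$ be the first index with $\nu_{l+1}\ge\nu_l/9$. Then $\nu_i\le9^{-i}g$ for $i\le l$. Draw $t$ uniformly from $[t_0+h_l/3,\,t_0+2h_l/3]$, so that $\nu(t)\ge\nu_l/9$.

A pair $x_i<x_j$ is separated by $t$ with probability at most $3(x_j-x_i)/h_l$. Hence, for some $t$, the pairs with $x_j\le t_0+h_l$ contribute at most $3\nu_l^2/(2h_l)\le13.5\,g\nu(t)/T$. For the other pairs $x_j-x_i\ge(x_j-t_0)/3$, and
\[
\sum_{x_j>t_0+h_l}\frac1{x_j-t_0}\le\frac gT+\sum_{i<l}\frac{\nu_i}{h_{i+1}}\le\frac{5.5\,g}T .
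\]
They contribute at most $16.5\,g\nu(t)/T$.
\end{proof}

\subsubsection*{Proof of Lemma \ref{L1}}

(i) Let $T\ge C_1N$ and suppose that $\ell_{a+1}>4T$. Apply Lemma~\ref{L4} to the points $-\ell_i$, $a<i\le p$, with $t_0=-3T$. We obtain $t'\in[2T,3T]$ and $b=\#\{j:\ell_j\ge t'\}>a$ such that
\[
\sum_{a<j\le b<i\le p}\frac{\ell_j}{\ell_j-\ell_i}\le\sum_{a<j\le b<i\le p}\Big(1+\frac{3T}{\ell_j-\ell_i}\Big)\le91p(b-a).
\]
If $\theta=1$, then $b<\lceil p/2\rceil$, and at least half of the $\ell_i$ with $b<i\le p$ are at most $C_1N\le t'/2$. For both values of $\theta$ we thus have $w_b\le3t'/4$. With $S=\sum_{a<j\le b}\ell_j\ge2T(b-a)$, it follows that
\[
\sum_{a<j\le b}\Delta_j\le-\tfrac7{16}S+CN(b-a)\le\big(-\tfrac7{16}+CN/T\big)S .
\]
The second term of \eqref{diff} is nonpositive. The third vanishes if $\theta=0$. If $\theta=1$, it is at most $CNS/T$, because $w_a-w_b\le2S/p$ and each expression in braces is at most $(N+8p)/T$. When $T/N$ is a large enough constant, $R_b(s)<R_a(s)$, and $a$ is not a minimizer.

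(ii) Otherwise there are counterexamples, with minimizers $b$, along a sequence $\eta\to0$. Then $N\to\infty$ and $b=o(N)$. Along a subsequence $c_n\to c$ and $F^\Y\to F_c$. Since $\lambda_b\le\lambda_++\eta$, we get $\lambda_b\to\lambda_+$ and $w_b/N\to\theta$.

Apply Lemma~\ref{L4} to $\ell_1,\dots,\ell_b$ with $t_0=\ell_b$ and $T=\sqrt\eta N$. It gives $0\le a<b$ with $\lambda_{a+1}\to\lambda_+$ and
\[
\sum_{j\le a<i\le b}\frac{\ell_j}{\ell_j-\ell_i}\le(b-a)\big(a+30\sqrt\eta\,\ell_{a+1}\big)=o(N)(b-a).
\]
This bounds the second term of \eqref{diff}. The third is at least $-Ca(b-a)$, because $w_a-w_b\le C(b-a)$, $w_a\le CN$ and $\ell_j\ge N$ for $j\le a$. Finally, $\lambda_j\to\lambda_+$ uniformly in $a<j\le b$, so Fatou's lemma and (F2) give $\liminf\min_j\Delta_j/N\ge\Gamma(\sqrt c)>0$. Hence $R_b(s)>R_a(s)$ eventually, a contradiction. \qed

\subsubsection*{Proof of Lemma \ref{L2}}

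The $E_l$ are invariant under transposition and under orthogonal changes of basis. We may thus assume that $\Y$ has $r$ rows and $q$ columns, and that $\M$ is diagonal with entries $\beta_1,\dots,\beta_r$.

\medskip\noindent{\bf An exponential inequality.}
Fix $\tau>0$ and $1\le l\le r$. Let $\nu_l=\#\{i\le r:|d_i-d_l|\le4\tau\}$ and
\[
Q_l=\tau^2l+3\nu_l+\sum_{j\le l<i\le r}\min\Big\{1,\frac{4\tau^2}{(d_j-d_i)^2}\Big\}+\sum_{j\le l}(q-j)\min\Big\{1,\frac{16\tau^2}{d_j^2}\Big\}.
\]
We claim that
\begin{equation}\label{expo}
\E\exp(\tau E_l-Q_l)\le1 .
\end{equation}
Changing variables in an eigenvalue density is a classical device \citep{Joh}. Here the change of variables is not injective, and we count its preimages.

For $0<t\le2\tau$ let $\Phi(\Y)=\Y-t\sum_{j\le l}u_jv_j'$. This map keeps the singular vectors and replaces $d_j$ by $d_j-t$ for $j\le l$. Its absolute Jacobian is the ratio of the two values of $J$, namely $\prod_h|1-th|$, where $h$ runs through the list
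\[
\frac1{d_j}\ \ (j\le l,\ \text{each }q-r\text{ times}),\qquad
\frac2{d_j+d_i}\ \ (j<i\le l),\qquad
\frac1{d_j\pm d_i}\ \ (j\le l<i\le r).
\]
The sum of this list is $\sum_{j\le l}H_j$. The ratio of the Gaussian densities at $\Phi(\Y)$ and at $\Y$ is $\exp(t\sum_{j\le l}\zeta_j-t^2l/2)$.

Consider a matrix $\sum_i\bar d_i\bar u_i\bar v_i'$ with $\bar d_1>\dots>\bar d_r>0$. Each of its preimages has the form $\sum_ix_i\bar u_i\bar v_i'$ with $x_i\in\{\bar d_i,\bar d_i+t,\bar d_i-t\}$. Suppose that a preimage has $\nu_l=\nu$. Its singular values with index $i\le l-\nu$ or $i>l+\nu$ are more than $4\tau$ away from $d_l$, so they keep their sign and their rank under $\Phi$. Hence $x_i=\bar d_i+t$ for $i\le l-\nu$ and $x_i=\bar d_i$ for $i>l+\nu$. There are thus at most $9^\nu$ such preimages. As $\sum_{\nu\ge1}9^\nu e^{-3\nu}<1$, the area formula gives
\[
\E\exp\Big\{t\sum_{j\le l}\zeta_j-\frac{t^2l}2+\sum_h\log|1-th|-3\nu_l\Big\}\le1 .
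\]
By Jensen's inequality, this remains true when the exponent is averaged over $t\in(0,2\tau]$. With $y=2\tau h$,
\[
\frac1{2\tau}\int_0^{2\tau}\log|1-th|\,\dif t=\frac{(y-1)\log|y-1|}y-1\ \ge\ -\frac y2-\min(1,y^2).
\]
Indeed, the middle expression equals $-\sum_{i\ge1}y^i/\{i(i+1)\}$ for $y\le1$, and it is at least $-1-1/e$ for $y\ge1$. Apart from the terms $1/(d_j-d_i)$, the list has $q-j$ terms whose smallest index is $j$, and each is at most $2/d_j$. This proves \eqref{expo}.

\medskip\noindent{\bf Spacing of the singular values.}
We adapt the resolvent argument of \citet{ESY}, using only the first $\kappa$ rows, where $1\le\kappa\le r$. Let $y_a'$ be row $a$ of $\Y$. Let $\ell^{(a)}_1\ge\dots\ge\ell^{(a)}_q$ be the eigenvalues of $\Y'\Y-y_ay_a'$, and let $\xi_{a,1},\dots,\xi_{a,q}$ be the coordinates of $y_a$ in a corresponding orthonormal eigenbasis, chosen as a function of the other rows. Given those rows, the $\xi_{a,h}$ are independent Gaussian variables of variance one, and $\E e^{-\xi_{a,h}^2}\le3^{-1/2}$ whatever their means.

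Let $\Xi$ be the smallest positive integer such that
\[
\sum_{j\le h<i}\xi_{a,h}^2\ge\frac{i-j}8\qquad\text{whenever }a,j\le\kappa\text{ and }j+\Xi\le i\le q .
\]
Since $e^{1/8}3^{-1/2}<e^{-1/3}$, Markov's inequality and a union bound give
\begin{equation}\label{Xi}
\P(\Xi>x)\le C\kappa^2e^{-x/3}.
\end{equation}
Take $a$, $j$ and $i$ as above, and let $z=\ell_j+\mathrm i(\ell_j-\ell_i)$. The Schur complement formula reads
\[
\sum_{h\le r}\frac{u_h(a)^2}{\ell_h-z}=-\frac1z\Big(1+\sum_{h\le q}\frac{\xi_{a,h}^2}{\ell_h^{(a)}-z}\Big)^{-1}.
\]
For $x\in[\ell_i,\ell_j]$, the imaginary part of $1/(x-z)$ is at least $1/\{2(\ell_j-\ell_i)\}$. By interlacing, this applies to $x=\ell_h^{(a)}$ for $j\le h<i$. Compare the imaginary part of the left-hand side with the modulus of the right-hand side. Using $|z|\ge\ell_j$ and $\ell_j-\ell_i\le2d_j(d_j-d_i)$, and summing over $a$, we get
\begin{equation}\label{space}
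(i-j)\sum_{h=j}^{\min(i,r)}\ \sum_{a\le\kappa}u_h(a)^2\le128\,\kappa\,(d_j-d_i)^2 .
\end{equation}

\medskip\noindent{\bf Proof of (i).}
Take $\kappa=r$ and $\tau^2=\log(\kappa+1)/\kappa$. The inner sum in \eqref{space} equals one. Hence
\begin{equation}\label{gap}
(d_j-d_i)^2\ge\frac{(i-j)^2}{C\kappa}\qquad(j+\Xi\le i\le r),
\end{equation}
and the choice $i=q$ gives $d_j^2\ge(q-j)(r-j+1)/(C\kappa)$ when $q-j\ge\Xi$.

By \eqref{gap}, $\nu_l\le2\Xi+C\tau\sqrt\kappa$. At most $g$ pairs $j\le l<i$ have $i-j=g$, so the first sum in $Q_l$ is at most $\Xi^2+C\kappa\tau^2\sum_{g\le\kappa}1/g$. The second sum has the same bound, by the estimate of $d_j^2$. Therefore
\begin{equation}\label{Q}
Q_l\le C\{\Xi^2+\log^2(\kappa+1)\}.
\end{equation}
By \eqref{expo}, with probability at least $1-e^{-x}$ we have $\tau E_l\le Q_l+\log\kappa+x$ for all $l\le\kappa$. Together with \eqref{Xi} this gives
\begin{equation}\label{tail}
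\P\big(\tau W>C\{\log(\kappa+1)+x\}^2\big)\le Ce^{-x},\qquad x\ge0 .
\end{equation}
Integrating over $x\ge2\log N$ proves (i).

\medskip\noindent{\bf Proof of (ii).}
On $\mathcal G$, the rows of $\Y$ with index $a>K$ form a matrix of operator norm at most $e_N+2\delta\sqrt N$. If $K=0$, then $W_0=0$. Otherwise take $\kappa=K$ and $\tau^2=\log(\kappa+1)/\kappa$. Call an index $h$ large if $d_h\ge e_N+3\delta\sqrt N$. A large index is at most $K$, and the equation $\Y v_h=d_hu_h$ shows that
\[
\sum_{a\le K}u_h(a)^2\ge1-\frac{(e_N+2\delta\sqrt N)^2}{d_h^2}\ge\frac1C .
\]
By \eqref{space}, the bound \eqref{gap} holds with $\kappa=K$ whenever $i$ is large.

Now let $d_l\ge e_N+4\delta\sqrt N$. Since $4\tau\le4\le\delta\sqrt N$, all indices counted in $\nu_l$ are large. So $\nu_l$, and the terms of the first sum in $Q_l$ with $i$ large, are bounded as in (i). Counted with multiplicity, the two sums have at most $CKN$ other terms, each at most $C\tau^2/N$. Thus \eqref{Q} holds for all such $l$, and \eqref{tail} holds with $W_0\mathbf 1_{\mathcal G}$ in place of $W$. Integrating over $x\ge0$ proves (ii). \qed

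\subsubsection*{Proof of Lemma \ref{L3}}

Assume that $\M$ is diagonal and $K\ge1$. Put $K'=\min(K,\lfloor p/2\rfloor)$ and $g=K'(p-K')\ge NK/C$. Let $\A$ be the skew-symmetric $p\times p$ matrix whose only nonzero entries are
\[
A_{ab}=-A_{ba}=Z_{ab}/\beta_b,\qquad b\le K'<a\le p .
\]
The matrices $\Y\hM_k'$ and $\M\M'$ are symmetric, so $\langle\hM_k-\M,\A\Y\rangle=\langle\A\M,\Z\rangle$. The nonzero entries of $\A\M$ are $Z_{ab}$ in position $(a,b)$ and $-Z_{ab}\beta_a/\beta_b$ in position $(b,a)$. Hence $\E\langle\A\M,\Z\rangle=g$ and $\E\|\A\M\|^2\le2g$. Since $\beta_b>\delta\sqrt N$, we also have $\E\|\A\Z\|^2\le\E\|\A\|^2\|\Z\|_\op^2\le Cg$. The Cauchy--Schwarz inequality gives $g^2\le Cg\,\E L_k$ for every $k$. \qed

\section{Conclusions}

In high dimensions, the rank selected by SURE attains the risk of the best fixed rank up to a remainder of lower order. This needs no separation of the eigenvalues, no bound on the candidate ranks, and only a moderately accurate estimate of the noise variance. SURE drops some detectable components even when the variance is known, so a better variance estimate does not make it a consistent estimator of their number.

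Our proofs need Gaussian noise and comparable $p$ and $n$. The remainder is shown to be of exact order only for a bounded number of components. We do not know its exact order when this number grows, and in particular whether a logarithmic factor is necessary.

\end{document}
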